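# Exact No-Harm Recommendation under Unmeasured Confounding at the Optimal Price

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommender should replace its current model only by a better one, even when exposure depends on unmeasured confounders. The Benchmarked Robust Deconfounder (BRD) of Ding et al. (KDD 2022) pursues this goal by minimizing a worst-case change in loss. With $n$ user-item pairs, $M$ candidate models, exposure rate $p$ and sensitivity parameter $\Gamma$, its "no-harm" theorem rests on an error term of order $(\Gamma/p)\sqrt{\log M/n}$.

For the squared loss, we give a learner that does no harm at every sample size, with probability $1-\eta$. It also attains the best improvement that the expected BRD objective guarantees, up to an additive *price*. For inverse propensity weighting with $\Gamma\le 1/p$, the price is $O(\log(M/\eta)/(np))$, which is the order of the optimal price without confounding. For doubly robust objectives, including those that give sharp sensitivity bounds, it is $O(\Gamma\log(M/\eta)/(np))$. No density, margin or realizability condition is needed. Matching lower bounds determine the optimal price up to an absolute constant in all parameters.

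## CCS CONCEPTS

• **Information systems → Recommender systems**.

## KEYWORDS

Recommendation, Unmeasured confounder, No-harm guarantee, Aggregation

## 1 INTRODUCTION

Recommender systems learn from feedback on the items that users were shown. When a hidden variable drives both exposure and feedback, weighting by the nominal exposure probability leaves a bias. A model that looks better on the logs may then be worse than the one in service.

The marginal sensitivity model [17] bounds the effect of the hidden variable on the odds of exposure by a factor $\Gamma$. Learning guarantees under this model are of two kinds.

- *Benchmark-based* guarantees [5, 8, 9, 10] concern the worst-case change from an existing model or policy. For recommendation, Ding et al. [5, Theorem 3.2] prove that BRD improves on its benchmark when its objective is negative and the data set is large enough. The required size depends on how negative the objective is.
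- *Regression-based* guarantees [13, 14, 15] concern the estimation of sharp bounds or of a robust prediction rule. They can give faster rates, under regularity conditions or given accurate nuisance estimates.

We ask how much of the guaranteed improvement must be given up to exclude harm at a given sample size, for arbitrary candidate models.

Our answer uses the fact that a candidate's BRD bound also bounds the true loss of every prediction between that candidate and the benchmark. The *Aggregated Robust Deconfounder* (ARD) uses this to combine the candidates through small moves. *Certified ARD* (CARD) then mixes in a shrunken candidate whose improvement can be verified from the data.

The contributions are the following.

- We prove an exact finite-sample no-harm theorem with a price of order $1/n$ (Theorem 3.2). BRD itself can do harm of order $1/\sqrt n$ (Theorem 3.1).
- We prove that the price is optimal in all parameters, including the size of the imputation terms (Theorem 4.3(a)).
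- We prove that a learner whose guarantee passes through the inverse propensity BRD objective of its output pays more, by a factor of order $\min\{\Gamma,1/p\}$ in large samples (Theorem 4.3(b)).

## 2 PROBLEM FORMULATION

We use the potential outcome setting of [5] and condition on all measured features.

- *Units*: user-item pairs $t=1,\dots,n$, in any fixed order.
- *Variables*: a hidden confounder $h_t$, a potential feedback $r_t\in[0,1]$ and an exposure $o_t\in\{0,1\}$. The triples $(h_t,r_t,o_t)$ are independent but need not be identically distributed, and $o_t\perp r_t\mid h_t$.
- *Observations*: $(o_t,o_tr_t)$.
- *Propensities*: the true one is $\tilde p_t=\mathbb P(o_t=1\mid h_t)$, and the nominal one is $p_t=\mathbb E\tilde p_t$.

The learner is given fixed numbers $1\le a_t\le b_t$ and $s_t$ such that

$$a_t\le 1/\tilde p_t\le b_t,\qquad p_ta_t\le s_t\le 1. \tag{1}$$

The first condition is the assumption of [5]. It implies $p_ta_t\le1\le p_tb_t$, so $s_t=1$ is always allowed. With known nominal propensities, the sensitivity model gives

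$$a_t=1+\frac{1/p_t-1}{\Gamma},\qquad b_t=1+\Gamma(1/p_t-1),\qquad s_t=p_ta_t=p_t+\frac{1-p_t}{\Gamma}. \tag{2}$$

For predictions $f\in[0,1]^n$, let $e_t(f)=(f_t-r_t)^2$. Given a benchmark $f_0$, define

$$\mathcal L_{ideal}(f)=\frac1n\sum_t\bar{\mathbb E}_t\,e_t(f),\qquad \mathrm{Gain}(f)=\mathcal L_{ideal}(f_0)-\mathcal L_{ideal}(f).$$

Our upper bounds hold for two readings of $\bar{\mathbb E}_t$. In the *mean version*, it integrates out $(h_t,r_t,o_t)$. In the *realized version*, it integrates out only $o_t$, given $(h_t,r_t)$, so that $\mathcal L_{ideal}$ is Eq. (2) of [5]. The other triples are held fixed. A learned $f$ is substituted after the expectation is taken.

A *candidate* is a pair $(f,c)$, where $c_t$ is the imputed error of $f$ minus that of $f_0$. Its BRD objective is

$$\mathcal L_{BRD}(f,c)=\frac1n\sum_t\ell_t(f,c),\qquad \ell_t(f,c)=c_t+o_t\max_{w\in[a_t,b_t]}w\,\{e_t(f)-e_t(f_0)-c_t\}.$$

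The choice $c=0$ gives the inverse propensity score (IPS) objective of [5], and general $c$ gives the doubly robust (DR) one. The *guaranteed gain* is $G(f,c)=-n^{-1}\sum_t\bar{\mathbb E}_t\ell_t(f,c)$. Taking $w=1/\tilde p_t$ shows that $G(f,c)\le\mathrm{Gain}(f)$.

Fix candidates $(f_j,c_j)$ for $j=1,\dots,M$, and let $(f_0,0)$ be candidate $0$. Put $G_j=G(f_j,c_j)$ and $G^*=\max_{0\le j\le M}G_j\ge0$. We measure the size of the imputations by a number $\tau\in[0,2]$ with

$$|c_{j,t}|\le\tau\,|f_{j,t}-f_{0,t}|. \tag{3}$$

IPS has $\tau=0$. The value $\tau=2$ covers every imputation model. Indeed, with $d=|f_t-f_{0,t}|$ we have $|e_t(f)-e_t(f_0)|\le2d$. So $\bar{\mathbb E}_t\ell_t$ has slope $1-a_t\bar{\mathbb E}_to_t\ge0$ in $c_t$ above $2d$, and slope $1-b_t\bar{\mathbb E}_to_t\le0$ below $-2d$. Clipping $c_t$ to $[-2d,2d]$ therefore cannot lower $G$.

A learner has **price** $\mathcal E$ if, on every instance, its output $\hat f$ satisfies

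$$\mathrm{Gain}(\hat f)\ge\max\{0,\;G^*-\mathcal E\}\quad\text{with probability at least }1-\eta. \tag{4}$$

Throughout, $\eta\in(0,1)$ and

$$\sigma_t=\tau+2s_t,\quad K=\max_t\sigma_tb_t,\quad \Lambda=\log\frac{3(M+1)}\eta,\quad \lambda=\frac1{384K},\quad \epsilon=\frac{2\Lambda}{\lambda n}=\frac{768K\Lambda}n.$$

Our lower bounds concern the *homogeneous problem*: the mean version, with (2) and $p_t=p\le1/2$ for all $t$. We use the mean version there because the realized loss rewards simply copying observed feedback.

## 3 PROPOSED METHODS

We first show why minimizing the BRD objective is not enough. We then construct ARD and CARD, and extend CARD to infinite model classes. Proofs not given in the text are in Appendix A.1.

### 3.1 Motivation

**Theorem 3.1.** *Fix $p\le1/2$ and $\Gamma\ge1$. There is $c_0>0$ such that, for all large $n$, the homogeneous IPS problem has an instance with $M=1$ on which the following holds with probability at least $1/3$. The BRD minimizer $f^\dagger$ has a negative objective, and $\mathrm{Gain}(f^\dagger)\le-c_0/\sqrt n$.*

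Thus the sample size in the no-harm theorem of [5] cannot be chosen uniformly over instances. One could keep the benchmark unless the objective clears its confidence width, but that argument gives a price of order $1/\sqrt n$.

### 3.2 Aggregated Robust Deconfounder Framework

For candidate $j$ and pair $t$, set

$$\delta_{j,t}=f_{j,t}-f_{0,t},\qquad d_{j,t}=|\delta_{j,t}|,\qquad Z_{j,t}=-\ell_t(f_j,c_j)/d_{j,t},$$

with $Z_{j,t}=0$ when $d_{j,t}=0$. In that case $\ell_t=0$ by (3). The variable $Z_{j,t}$ is an observable, pessimistic gain per unit of movement. It can be as large as $b_t$ in magnitude, but its positive part has mean at most $\sigma_t$. This asymmetry lets moves of order $\sigma_t$ compete with every candidate. We limit the influence of larger moves through the increasing function

$$g_t(x)=\frac{x}{1+x/\Omega_t}\quad(x>-\Omega_t),\qquad \Omega_t=8\sigma_t.$$

**Algorithm 1: ARD.** Start with $W_j=1$ for $j=0,\dots,M$. For $t=1,\dots,n$, do the following. The index $t$ is suppressed.

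1. For each direction $\varsigma\in\{+1,-1\}$, compute a move $m=m^\varsigma$ and rewards $\xi_j=\xi_j^\varsigma$.
   - Put $D_j=(\varsigma\delta_j)_+$. Let $m$ be the largest number in $[0,2\sigma]$ with $\sum_jW_jg(D_j-m)\ge0$.
   - Put $\Delta_j=D_j-m$. Call $j$ *bold* if $\Delta_j>0$ and *timid* if $\Delta_j<0$. If $\Delta_j=0$, set $\xi_j=0$.
   - If $m>0$, let $B=\sum_{\rm bold}W_kg(\Delta_k)$ and $T=-\sum_{\rm timid}W_jg(\Delta_j)$. For bold $k$, let $H_k=Z_k-m+\Delta_k/2$. Set
$$\bar H=\frac1B\sum_{\rm bold}W_kg(\Delta_k)H_k,\qquad \xi_j=\begin{cases}(T/B)\,g(\Delta_j)H_j,& j\text{ bold},\\ g(\Delta_j)\bar H,& j\text{ timid}.\end{cases}$$
2. Predict $f^{ARD}_t=f_{0,t}+m^+-m^-$.
3. Update $W_j\leftarrow W_j\{1+\lambda(\xi_j^++\xi_j^-)\}$.

A bold candidate is scored by its own BRD term, and a timid one by the terms of the bold candidates. Each score difference thus scales with the distance between two predictions, even when their imputation models disagree.

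### 3.3 Certified ARD Framework

ARD may still lose $\epsilon$ against the benchmark. To remove this loss, shrink each candidate:

$$q_{j,t}=\tfrac12g_t(d_{j,t}),\qquad f^{sh}_{j,t}=f_{0,t}+\operatorname{sgn}(\delta_{j,t})\,q_{j,t}.$$

Its gain has the lower confidence bound

$$S_j=\frac1{\lambda n}\Big[\sum_t\log(1+\lambda X_{j,t})-\Lambda\Big],\qquad X_{j,t}=q_{j,t}(Z_{j,t}+d_{j,t}-q_{j,t}). \tag{5}$$

Let $S=S_{\hat\jmath}=\max_jS_j$. If $S<2\epsilon$, CARD returns $\hat f=f_0$. Otherwise it returns

$$\hat f=(1-\alpha)f^{ARD}+\alpha f^{sh}_{\hat\jmath},\qquad\alpha=2\epsilon/S. \tag{6}$$

**Theorem 3.2 (exact no-harm property).** *Assume (1) and (3). For every $n$, with probability at least $1-\eta$, one of the following holds:*

*(a) $\hat f=f_0$ and $G^*<6\epsilon$;*

*(b) $\mathcal L_{ideal}(\hat f)\le\mathcal L_{ideal}(f_0)-\max\{\epsilon,\;G^*-5\epsilon\}$.*

*In particular, CARD has price $6\epsilon=O(K\Lambda/n)$.*

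Under (2),

$$s_tb_t=p_t+\Gamma(1-p_t)+\frac{1-p_t}\Gamma+\frac{(1-p_t)^2}{p_t}\le\frac1{p_t}+\Gamma,\qquad b_t\le\frac\Gamma{p_t}.$$

So, with $p=\min_tp_t$, the price is

$$O\left(\Big[\frac{1+\tau\Gamma}{p}+\Gamma\Big]\frac{\Lambda}{n}\right). \tag{7}$$

In the homogeneous problem, $K$ equals the bracket in (7) up to absolute constants.

### 3.4 CARD for Infinite Classes and Trained Benchmarks

Let $\mathcal F$ be a class of pairs $(f,\hat e)$ of predictions and imputed errors. The benchmark $(f_0,\hat e_0)\in\mathcal F$ may now depend on the data in any way. Put $G^*_{\mathcal F}=\sup_{\mathcal F}G(f,\hat e-\hat e_0)$ and $b_{\max}=\max_tb_t$. Take $\tau=0$ if all imputed errors vanish, and $\tau=2$ otherwise.

**Corollary 3.3.** *Suppose that $J\ge2$ members of $\mathcal F$ cover it to radius $1/(nb_{\max})$ in the distance $n^{-1}\sum_t(|f_t-f_t'|+|\hat e_t-\hat e_t'|)$. Define $\epsilon$ with $\Lambda=\log(3J^2/\eta)$. Then some learner satisfies $\mathrm{Gain}(\hat f)\ge\max\{0,G^*_{\mathcal F}-7\epsilon\}$ with probability at least $1-\eta$.*

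For example, take IPS with rank-$k$ matrix factorization over users $\mathcal U$ and items $\mathcal I$. Let embeddings lie in the unit ball, and clip predictions to $[0,1]$. Covering each embedding separately gives $\log J\le k(|\mathcal U|+|\mathcal I|)\log(1+4nb_{\max})$. For $\Gamma\le1/p$, the price is $k(|\mathcal U|+|\mathcal I|)/(np)$ up to logarithms.

## 4 THEORETICAL ANALYSIS

Theorem 3.2 follows from two bounds. Both assume only (1) and (3).

**Theorem 4.1 (oracle inequality of ARD).** *With probability at least $1-\eta/3$,*
$$\mathrm{Gain}(f^{ARD})\ge G^*-\epsilon.$$

**Theorem 4.2 (validity and power of the certificate).** *With probability at least $1-2\eta/3$, for all $j$,*
$$G_j/2-\epsilon\le S_j\le\mathrm{Gain}(f_j^{sh}).$$

To deduce Theorem 3.2, work on the intersection of these events. There $G^*\le2S+2\epsilon$, which gives (a) when $S<2\epsilon$. When $S\ge2\epsilon$, concavity of Gain gives

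$$\mathrm{Gain}(\hat f)\ge(1-\alpha)(G^*-\epsilon)+\alpha S\ge(1-\alpha)G^*+\epsilon.$$

Since $0\le\alpha\le1$ and $\alpha G^*\le4\epsilon+2\alpha\epsilon\le6\epsilon$, part (b) follows.

The next theorem applies to all learners, including randomized ones and those that predict outside the candidate set.

**Theorem 4.3 (lower bounds).** *Consider the homogeneous problem with any $n,M\ge1$, $\Gamma\ge1$, $\tau\in[0,2]$ and $\eta\le1/8$.*

*(a) Every learner with price $\mathcal E$ has $\mathcal E\ge\frac1{320}\min\{\sigma,K\Lambda/n\}$.*

*(b) Let $\tau=0$. If a learner satisfies (4) with $G(\hat f,0)$ in place of $\mathrm{Gain}(\hat f)$, then $\mathcal E\ge\frac1{80}\min\{s,b\Lambda/n\}$.*

*(c) Let $M\ge2$. If a learner only guarantees $\mathrm{Gain}(\hat f)\ge G^*-\mathcal E$ with probability $1-\eta$, then $\mathcal E\ge c_1\min\{\sigma^2,K\Lambda/n\}$ for an absolute constant $c_1>0$.*

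In this problem $G^*\le\sigma$ by Lemma A.1, so keeping the benchmark has price $\sigma$. Hence **the optimal price is**

$$\Theta\big(\min\{\sigma,\;K\Lambda/n\}\big),$$

with absolute constants. By (c), dropping the no-harm requirement does not improve this order once $n\ge b\Lambda/\sigma$.

## 5 COMPARISON OF GUARANTEES

This paper reports no experiments. Table 1 compares the proved rates, and we discuss three questions below.

**Table 1: Order of the shortfall from $G^*$ when $p\le1/2$ and $\Gamma\le1/p$.**

| Method | Objective | Shortfall | Exact no-harm |
|---|---|---|---|
| BRD [5, Theorems 4.1 and 4.2] | IPS, DR | $(\Gamma/p)\sqrt{\Lambda/n}$ | no |
| Exp-concave aggregation [18], i.i.d. pairs | IPS | $\Gamma\Lambda/(np)$ | not provided |
| CARD | IPS | $\Lambda/(np)$ | yes |
| CARD | any DR | $\Gamma\Lambda/(np)$ | yes |

**RQ1: Would standard aggregation suffice?** The IPS summand is a maximum of two shifted multiples of the squared loss, so it is exp-concave with parameter $1/(2b)$. The aggregation theorem of [18] then gives the second row. Theorem 4.3(b) shows that a no-harm guarantee proved through the output's own IPS objective cannot improve on that rate. CARD saves a further factor of order $1/s\asymp\min\{\Gamma,1/p\}$. For DR, the summand is only piecewise linear in the imputation, so that direct argument is unavailable.

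**RQ2: Does confounding still have a cost?** Yes. For IPS, the available gain satisfies $G^*\le2s\le4/\Gamma$ in the range of the table. To secure half of a gain of order $1/\Gamma$, the first three rows need $n$ of order $\Gamma^4\Lambda/p^2$, $\Gamma^2\Lambda/p$ and $\Gamma\Lambda/p$, respectively.

**RQ3: Does CARD compete with sharp bounds?** It does when the candidates include quantile imputations, by the following argument from [6]. Work in the mean version under (2). Let $z=e_t(f)-e_t(f_0)$, and let $c_t$ be a $\Gamma/(1+\Gamma)$-quantile of $z$ given $o_t=1$. Set $w=b_t$ on $\{z>c_t\}$ and $w=a_t$ on $\{z<c_t\}$. Since $p_t(\Gamma a_t+b_t)=1+\Gamma$, we can choose $w\in[a_t,b_t]$ on ties so that $\mathbb E[o_tw]=1$. Then $\mathbb E\ell_t=\mathbb E[o_twz]$. This is the true change in loss on an instance with propensity $1/w$ and the same observed law. So $G(f,c)$ is the sharp lower bound on the gain of $f$, and Theorem 3.2 competes with it at rate $1/n$.

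## 6 RELATED WORK

**Learning under Unmeasured Confounding.** The closest work is Ding et al. [5], whose objective and no-harm question we adopt. Improvement over a baseline under the sensitivity model goes back to Kallus and Zhou [10]. PUID [11] extends BRD with pair-specific intervals, which (1) allows. Hess et al. [8] and Jin et al. [9] learn policies from sharp bounds and also treat estimated nuisance functions. Their criterion is linear in the policy, so our fast rate does not transfer to it. Oprescu et al. [13] and Rambachan et al. [14] estimate conditional bounds, and Sahoo et al. [15] estimate a smooth minimax prediction rule. In an instrumental variable model, Lin and Syrgkanis [12] give up half of an improvement term to reduce the possible harm to second order. Our Theorem 4.2 makes a similar trade, and the mixture (6) then recovers the other half.

**Aggregation and Sequential Inference.** The rate $\log M/n$ for squared loss without confounding is classical; see Audibert [1], who also exploits curvature between two predictors. Sequential methods attain it with high probability [18, 21]. Sani et al. [16] obtain constant regret against a designated benchmark. We borrow the multiplicative update from Prod [3]. Choosing a prediction that keeps the total weight from growing is the idea of defensive forecasting [19]. The form of (5) follows logarithmic and betting confidence bounds [2, 20]. The lower bounds use the second-moment method for mixtures [7] with a random codebook, as in soft covering [4]. To our knowledge, the scoring rule of Algorithm 1 and the optimal price it yields are new.

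## 7 CONCLUSION

We strengthened the no-harm property of BRD to an exact finite-sample guarantee and determined its optimal price. For IPS with $\Gamma\le1/p$, the price does not grow with the strength of confounding.

The result uses the squared loss, whereas the bounds of [5] allow any bounded loss. It takes the intervals in (1) as fixed and returns a prediction matrix that may lie outside the model class. The constants are large and have not been optimized. Running time is linear in the number of candidates, so Corollary 3.3 is a statistical guarantee and not an efficient algorithm. For very rich classes, its covering bound can be weaker than a Rademacher bound.

## A APPENDIX

### A.1 Theoretical Proof

We drop the index $t$ when a single pair is considered. The true gain from moving the benchmark by $x$ is

$$\gamma(x)=2xy-x^2,\qquad y=\bar{\mathbb E}r-f_0.$$

We also write $N_k=(Z_k)_+-2\sigma$.

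**Lemma A.1.** *For every $j$:*

*(i) $d_j\bar{\mathbb E}Z_j\le\gamma(\delta_j)$;*

*(ii) $\mathbb E(Z_j)_+\le\sigma$;*

*(iii) $-(4b-2)\le Z_j\le4a-2$.*

PROOF. The case $d_j=0$ is trivial. Otherwise, (i) follows by taking $w=1/\tilde p$ in $\ell_t$, since $\mathbb E[o/\tilde p\mid h,r]=1$.

Put $\kappa=-c_j/d_j\in[-\tau,\tau]$ and $\zeta=\{e(f_0)-e(f_j)\}/d_j\in[-2,2]$. Then

$$Z_j=\kappa+o\min_{w\in[a,b]}w(\zeta-\kappa).$$

Taking $w=a$ gives $(Z_j)_+\le\kappa_++oa(2-\kappa)$. The mean of this bound is at most $\kappa_++s(2-\kappa)\le|\kappa|+2s$, which proves (ii). Finally, $Z_j$ equals either $\kappa$ or $\min_w\{w\zeta-(w-1)\kappa\}$, which proves (iii). □

**Lemma A.2.** *For each $t$, let $X_t$ and $R_t$ be bounded functions of the first $t$ triples, with $|\lambda X_t|\le1/2$ and $\bar{\mathbb E}_tR_t=R_t$. Suppose that*

$$R_t-\bar{\mathbb E}_t[X_t-2\lambda X_t^2]\le\sum_k\beta_{k,t}\bar{\mathbb E}_tN_{k,t},$$

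*where the $\beta_{k,t}\ge0$ depend only on earlier triples and $\sum_k\beta_{k,t}\le8/3$. Then, with probability at least $1-e^{-\Lambda}$,*

$$\lambda\sum_tR_t\le\sum_t\log(1+\lambda X_t)+\Lambda.$$

PROOF. Fix the earlier triples. For $x\ge-1/2$ we have $1/(1+x)\le1-x+2x^2$. Together with Jensen's inequality, this gives

$$\bar{\mathbb E}\frac{e^{\lambda R}}{1+\lambda X}\le\exp\big\{\lambda R-\lambda\bar{\mathbb E}[X-2\lambda X^2]\big\}\le\bar{\mathbb E}\exp\Big\{\lambda\sum_k\beta_kN_k\Big\}.$$

Since $K\ge2pab\ge2a$, Lemma A.1(iii) shows that $Y=\lambda\sum_k\beta_k(Z_k)_+$ lies in $[0,1]$. By Lemma A.1(ii),

$$\mathbb Ee^Y\le1+2\mathbb EY\le\exp\Big\{2\lambda\sigma\sum_k\beta_k\Big\}.$$

So $e^{\lambda R_t}/(1+\lambda X_t)$ has conditional mean at most one given the earlier triples. The product over $t$ has mean at most one, and Markov's inequality finishes the proof. □

**Lemma A.3.** *Algorithm 1 is well defined. Its weights remain positive with sum $M+1$, its predictions lie in $[0,1]$, and $|\lambda(\xi_j^++\xi_j^-)|\le1/6$. For each pair, direction $\varsigma$ and candidate $j$, there are $\beta_k\ge0$, depending only on earlier triples, with $\sum_k\beta_k\le4/3$ and*

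$$D_j\bar{\mathbb E}Z_j-\gamma(\varsigma m)-\bar{\mathbb E}[\xi_j-4\lambda\xi_j^2]\le\sum_k\beta_k\bar{\mathbb E}N_k. \tag{8}$$

PROOF. Assume inductively that the weights are positive. The function $m\mapsto\sum_jW_jg(D_j-m)$ is continuous and strictly decreasing on $[0,2\sigma]$, and is nonnegative at $0$. So $m$ exists, and it depends only on earlier triples.

If $m=0$, all $D_j$ vanish, and so do all $\xi_j$. If $m>0$, candidate $0$ is timid, so $B\ge T>0$. Moreover, $B=T$ unless $m=2\sigma$. In both cases $m\le\max_jD_j\le1$. Therefore $f^{ARD}$ lies between $\min_jf_j$ and $\max_jf_j$.

For $m>0$ we have $\sum_jW_j\xi_j=T\bar H-T\bar H=0$, so the total weight is conserved. By Lemma A.1(iii), $|H_k|\le4b$. Also $|g(\Delta_j)|\le\Omega$, because $\Delta_j\ge-\Omega/4$. Hence $|\lambda\xi_j|\le4\lambda b\Omega\le1/12$, and the weights stay positive.

It remains to prove (8). Let $R=D_j\bar{\mathbb E}Z_j-\gamma(\varsigma m)$ and $V_k=Z_k-m$. For bold $k$, Lemma A.1(i) and $16\lambda b\le1/(3\Omega)$ give

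$$2\varsigma y\ge\bar{\mathbb E}Z_k+D_k,\qquad 4\lambda H_k^2\le\frac{|V_k|+\Delta_k/2}{3\Omega}. \tag{9}$$

For every $j$ we also have $D_j\bar{\mathbb E}Z_j\le\gamma(\varsigma D_j)$. If $\Delta_j=0$, this proves (8) with all $\beta_k=0$.

*Bold $j$.* Write $\Delta=\Delta_j$, $g=g(\Delta_j)$, $V=V_j$ and $H=H_j$. By (9), $\gamma(\varsigma m)\ge m(\bar{\mathbb E}Z_j+\Delta)$, so $R\le\Delta\bar{\mathbb E}V$. We have $\Delta-g=g\Delta/\Omega$ and $g\le\min\{\Delta,\Omega\}$. Hence, for every outcome,

$$\Delta V-gH+4\lambda g^2H^2\le\frac{g\Delta}\Omega\Big[V-\frac\Omega2+\frac13\Big(|V|+\frac\Omega2\Big)\Big]\le\frac{4g\Delta}{3\Omega}N_j.$$

The last step uses $V+|V|/3\le\frac43(Z_j)_+$ and $\Omega=8\sigma$.

Let $\rho=T/B\le1$, so that $\xi_j=\rho gH$. If $\rho<1$, then $m=2\sigma$ and so $V\le N_j$. Using $\rho^2\le\rho$, we obtain

$$\Delta V-\xi_j+4\lambda\xi_j^2\le\Big[\rho\frac{4g\Delta}{3\Omega}+(1-\rho)\Delta\Big]N_j.$$

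The bracket lies in $[0,4/3]$. Applying $\bar{\mathbb E}$ proves (8).

*Timid $j$.* Put $A=-\Delta_j\le\min\{1,\Omega/4\}$ and $A'=-g(\Delta_j)\in[A,4A/3]$. Put also $\beta=A'-A=AA'/\Omega\le1/3$. For every bold $k$, (9) gives

$$R\le\gamma(\varsigma D_j)-\gamma(\varsigma m)=-A(2\varsigma y-m-D_j)\le-A(\bar{\mathbb E}V_k+\Delta_k+A).$$

We have $A-A'/2\ge A'/4\ge\beta$ and $A^2\ge\frac34AA'=6\sigma\beta$. By (9), $4\lambda A'^2H_k^2\le\beta(|V_k|+\Delta_k)$. Therefore

$$\begin{aligned}-A(V_k+\Delta_k+A)+A'H_k+4\lambda A'^2H_k^2&=\beta V_k-(A-A'/2)\Delta_k-A^2+4\lambda A'^2H_k^2\\&\le\beta(V_k+|V_k|-6\sigma)\le2\beta N_k.\end{aligned}$$

Apply $\bar{\mathbb E}$ and average over bold $k$ with weights $\pi_k=W_kg(\Delta_k)/B$. Since $\xi_j=-A'\bar H$ and $\bar H^2\le\sum_k\pi_kH_k^2$, we get (8) with $\beta_k=2\beta\pi_k$. □

PROOF OF THEOREM 4.1. Fix $j$. Set $R_t=d_j\bar{\mathbb E}Z_j-\gamma(m^+-m^-)$ and $X_t=\xi_j^++\xi_j^-$. The two values of $D_j$ sum to $d_j$, and

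$$\gamma(m^+-m^-)=\gamma(m^+)+\gamma(-m^-)+2m^+m^-,\qquad 2X_t^2\le4(\xi_j^+)^2+4(\xi_j^-)^2.$$

Adding (8) over the two directions therefore verifies the hypothesis of Lemma A.2.

The product $\prod_t(1+\lambda X_t)$ is the final weight of $j$, which is at most $M+1$. Also $\sum_tR_t=n\{G_j-\mathrm{Gain}(f^{ARD})\}$. So, outside an event of probability $e^{-\Lambda}$,

$$G_j-\mathrm{Gain}(f^{ARD})\le\frac{\log(M+1)+\Lambda}{\lambda n}\le\epsilon.$$

A union bound over the $M+1$ candidates completes the proof. □

PROOF OF THEOREM 4.2. Fix $j$ and suppress it. We have $q\le\min\{d,\Omega\}/2$ and $|Z+d-q|\le4b$, so $|\lambda X|\le1/24$.

Let $\gamma_t^{sh}=\gamma_t(\operatorname{sgn}(\delta_t)q_t)$. Lemma A.1(i) gives $\bar{\mathbb E}_tX_t\le\gamma_t^{sh}$. The independent variables $(1+\lambda X_t)e^{-\lambda\gamma_t^{sh}}$ thus have means at most one. By Markov's inequality, $S_j\le\mathrm{Gain}(f_j^{sh})$ outside an event of probability $e^{-\Lambda}$.

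For the other bound, $d/2-q=qd/\Omega$ and $d-q\ge d/2$ give

$$\frac{dZ}2-X\le\frac{qd}\Omega\Big(Z-\frac\Omega2\Big).$$

In addition,

$$2\lambda X^2\le\frac{q^2(|Z|+d)}{6\Omega}\le\frac{qd}\Omega\cdot\frac{|Z|+\Omega}{12}.$$

Adding these yields $dZ/2-X+2\lambda X^2\le\frac{4qd}{3\Omega}N_j$, with coefficient at most $2/3$. Apply Lemma A.2 with $R_t=d_t\bar{\mathbb E}_tZ_t/2$. Outside an event of probability $e^{-\Lambda}$, it gives $S_j\ge G_j/2-2\Lambda/(\lambda n)$. A union bound over the $2(M+1)$ events finishes the proof. □

PROOF OF COROLLARY 3.3. Choose a cover element nearest to the benchmark. Run CARD with that element as benchmark, the other elements as candidates, and confidence parameter $\eta/J$. Clip the imputations as in Section 2. If $S<2\epsilon$, return the original $f_0$.

By a union bound, Theorem 3.2 holds for all $J$ possible benchmarks at once, with probability $1-\eta$. The unclipped $G$ is $2b_{\max}$-Lipschitz in the candidate and in the benchmark. So the value $G^*$ for the chosen run is at least $G^*_{\mathcal F}-4/n$. Changing the benchmark changes Gain by at most $2/n$.

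Note that $\epsilon\ge6/n$. In case (a), the gain is zero and $G^*_{\mathcal F}\le7\epsilon$. In case (b), the gain is at least $\max\{\epsilon/2,G^*_{\mathcal F}-6\epsilon\}$. □

The remaining proofs concern the homogeneous problem. Put $\theta=s\Gamma/(1+\Gamma)$. From (2) and $p\le1/2$,

$$\frac s2\le\theta\le\frac12,\qquad\frac\theta a=\frac{p\Gamma}{1+\Gamma},\qquad\frac{1-\theta}b=\frac p{1+\Gamma}.$$

Let $Q$ be the law under which $h=r\sim\mathrm{Bernoulli}(\theta)$, with $\tilde p=1/a$ if $r=1$ and $\tilde p=1/b$ if $r=0$. Its nominal propensity is $p$.

PROOF OF THEOREM 3.1. Give every pair the law $Q$. Use the constant predictions $f_0=\theta/2$ and $f_1=3\theta/2+x/\sqrt n$, with $x>0$ fixed. For large $n$, the difference $e(f_1)-e(f_0)$ is negative when $r=1$ and positive when $r=0$. So the maximizing weight is the true one, and

$$\mathbb E\mathcal L_{BRD}(f_1,0)=-\mathrm{Gain}(f_1)=\theta x/\sqrt n+x^2/n.$$

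The summands are i.i.d. and uniformly bounded. Their variance tends to some $v>0$ that does not depend on $x$. By the central limit theorem for triangular arrays, $\mathbb P\{\mathcal L_{BRD}(f_1,0)<0\}\to\Phi(-\theta x/\sqrt v)$, where $\Phi$ is the standard normal distribution function. This exceeds $1/3$ for small $x$. Take $c_0=\theta x$. □

**Lemma A.4.** *Let $P_+$ and $P_-$ be laws on a finite set, let $P_0=(P_++P_-)/2$, and suppose $\chi^2(P_+\|P_0)\le\chi$ with $0<\chi\le1$. For a word $v\in\{+,-,0\}^n$, let $P_v=\bigotimes_tP_{v_t}$. Suppose that each list $C$ of $M$ words is assigned an event $E_C$ with $P_0^{\otimes n}(E_C)\ge1-\eta$, where $\eta\le1/8$. Then some list $C$ contains a word $v$ with $P_v(E_C)>\eta$ and at least $\frac1{20}\min\{n,\Lambda/\chi\}$ plus signs. The events may also depend on an independent random seed.*

PROOF. Let $L=\max\{\log(1+M/4),\log(1/(2\eta))\}\ge\log4$. Then $\Lambda\le\log24+2L\le5L$. Put $k=\min\{n,\lfloor L/\chi\rfloor\}$, so that $k\ge\frac1{10}\min\{n,\Lambda/\chi\}$. It suffices to find a word with at least $k/2$ plus signs. For a word with $k$ nonzero symbols, the likelihood ratio $dP_v/dP_0^{\otimes n}$ has second moment at most $(1+\chi)^k\le e^L$.

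Suppose first that $L=\log(1/(2\eta))$. Let every word consist of $k$ plus signs followed by zeros. By Cauchy–Schwarz, $P_v(E_C^c)\le\sqrt{\eta e^L}=2^{-1/2}<1-\eta$.

Otherwise, draw the first $k$ symbols of all words independently and uniformly from $\{+,-\}$, and set the rest to zero. For fixed data, the $M$ likelihood ratios are i.i.d. with mean one. So the mixture $M^{-1}\sum_{v\in C}P_v$ has expected $\chi^2$-divergence at most $(e^L-1)/M=1/4$ from $P_0^{\otimes n}$. Its expected total variation distance is then at most $1/4$.

It follows that the average of $P_v(E_C)$ over $C$ and $v\in C$ is at least $1-\eta-1/4\ge5/8$. A random word has at least $k/2$ plus signs with probability at least $1/2$. If all such words had $P_v(E_C)\le\eta$, the average would be at most $(1+\eta)/2\le9/16$, a contradiction. □

PROOF OF THEOREM 4.3. In each part, $P_+$, $P_0$ and $P_-$ are laws of the observation $(o,or)$, and a list of words determines the candidates. In (a) and (b), feedback is binary and $\mathbb P(r=0\mid o=1)$ equals $0$, $\nu$ and $2\nu$ under the three laws. Then $P_0=(P_++P_-)/2$ and $\chi^2(P_+\|P_0)=p\nu/(1-\nu)$.

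*(a)* Take $\nu=1/(1+\Gamma)$. Generate $P_0$ by $Q$, and generate $P_\pm$ with $\tilde p=p$. We may take $\chi=1/b\ge p/\Gamma$.

Let $f_0=\theta$ and $d=1-\theta\ge1/2$. The candidate for a word $v$ has $(f_t,c_t)=(1,-\tau d/4)$ where $v_t=+$, and $(f_t,c_t)=(\theta,0)$ elsewhere. On instance $v$, each plus pair contributes guaranteed gain

$$d\{\tau/4+s(d-\tau/4)\}\ge d\max\{\tau/4,sd\}\ge\sigma/16.$$

On the all-zero instance, $f_0$ is the unique minimizer of $\mathcal L_{ideal}$. So (4) forces the event $E_C=\{\hat f=f_0\}$ to have probability at least $1-\eta$. On the instance supplied by Lemma A.4, $E_C$ has probability above $\eta$ and thus meets the event in (4). Hence

$$\mathcal E\ge G^*\ge\frac\sigma{320}\min\{1,b\Lambda/n\}.$$

*(b)* Take $\nu=a/(a+b)$ and $f_0=1/2$, and let $\tilde p=p$ under all three laws. Then $\chi=s/b$. On a zero pair, use weight $a$ when $r=1$ and $b$ when $r=0$. For any move $\delta$, this gives

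$$\mathbb E\ell_t\ge p\{(1-\nu)a(\delta^2-\delta)+\nu b(\delta^2+\delta)\}=2p\nu b\,\delta^2.$$

So $G(\hat f,0)\ge0$ forces $\hat f=f_0$ on the all-zero instance. The candidate for $v$ predicts $1$ on plus pairs and $1/2$ elsewhere. Each plus pair contributes guaranteed gain $s/4$. As in (a),

$$\mathcal E\ge\frac s{80}\min\{1,b\Lambda/(sn)\}.$$

*(c)* Put $\nu=\sigma/32\le1/8$. Let $r$ take the values $1$, $\frac12+\frac\tau8$ and $0$ with probabilities $\theta$, $1-\theta-\omega$ and $\omega$. Here $\omega=0,\nu,2\nu$ for the symbols $+,0,-$. Set $h=r$, with $\tilde p=1/a$ when $r=1$ and $\tilde p=1/b$ otherwise. The nominal propensity is $p$, and $P_0=(P_++P_-)/2$. Since $1-\theta-\nu\ge\nu$, we may take $\chi=2\nu/b$.

Let $f_0=1/2$. Then

$$y=\mathbb Er-\frac12=\frac\theta2+\frac{(1-\theta)\tau}8-\omega\Big(\frac12+\frac\tau8\Big)\ge\frac s4+\frac\tau{16}-\frac{3\sigma}{64}>0.$$

The candidate for a word $v$ predicts the mean feedback $\mu_v$ of that instance and has $c_t=-\tau y_t/4$. On its own instance,

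$$e(\mu_v)-e(f_0)-c=y\{y+\tau/4-(2r-1)\}.$$

This is nonpositive when $r=1$ and nonnegative otherwise. So the true weight is a maximizing one, and $G^*\ge\mathrm{Gain}(\mu_v)$. With $\|x\|^2=n^{-1}\sum_tx_t^2$, the learner's guarantee therefore gives $\|\hat f-\mu_v\|^2\le\mathcal E$ with probability at least $1-\eta$.

Use one candidate for the all-zero word, whose mean feedback we call $\mu_0$. Apply Lemma A.4 to the other $M-1$ words, with $E_C=\{\|\hat f-\mu_0\|^2\le\mathcal E\}$. The logarithm in the lemma becomes $\log(3M/\eta)\ge\Lambda/2$. On the resulting instance, some output lies within $\sqrt{\mathcal E}$ of both $\mu_0$ and $\mu_v$. These means differ by at least $\nu/2$ on each plus pair. Hence

$$4\mathcal E\ge\|\mu_v-\mu_0\|^2\ge\frac{\nu^2}{80}\min\Big\{1,\frac{b\Lambda}{4\nu n}\Big\}.$$

Substituting $\nu=\sigma/32$ proves (c). □

### A.2 Algorithm

**Algorithm 2: CARD**

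**Input:** observations, benchmark $f_0$, candidates $(f_j,c_j)$, bounds $(a_t,b_t,s_t)$, $\tau$ and $\eta$.

**Output:** predictions for all pairs.

1. Compute $\lambda$, $\epsilon$ and all $Z_{j,t}$.
2. Compute the shrunken candidates and their certificates (5).
3. If $\max_jS_j<2\epsilon$, return $f_0$.
4. Otherwise, run Algorithm 1 and return the mixture (6).

The procedure uses $O(nM)$ elementary operations and solves at most $2n$ monotone scalar equations, each with $M+1$ terms.
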